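# A Drift Law for the Yarowsky Algorithm on Sparse Random Corpora

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A bootstrapping algorithm starts from a few labeled examples, the seeds, and extends their labels across a large corpus. Its characteristic failure is *semantic drift*: as labels travel away from the seeds, they lose their connection with the intended classes.

The Yarowsky algorithm [16] is the standard example of the method. Abney [2] proposed to explain its effectiveness through objective functions. Haffari and Sarkar [7] corrected and extended his analysis, and Whitney and Sarkar [15] added a variant based on graph propagation. These analyses do not say whether the resulting labels are right. Accuracy has been proved under a hypothesis about the intermediate classifiers [1], and for minimizers of a regularized loss given a fairly accurate initial classifier [14]. Drift and degeneracy have been analyzed for linear propagation schemes [4, 11].

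This paper asks how accurate the algorithm is when a fraction $\delta$ of the examples are seeds, and whether a better choice of scores, thresholds or combination rules could prevent drift. We work with two labels and a sparse random corpus of $n$ examples. Every feature indicates one label, with reliability $\alpha$, and the corpus has branching factor $b$. The answer is governed by the exponent

$$\gamma=\frac{\ln(1/\alpha^2)}{\ln b},$$

which we assume throughout to be less than $1/2$. We measure performance by the *advantage*: the true positive rate minus the false positive rate. The algorithm is not told the class prior, and its *mean advantage* is the average over all priors.

The original algorithm is *monotone*, and so is alternating minimization of Abney's objective $K$. That is, changing a seed's label from 0 to 1 never moves another label toward 0. We show that this property alone forces drift.

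- **The drift law.** Every monotone bootstrapper that runs for at most $\frac13\log_b n$ local rounds has mean advantage at most $\delta^{\gamma-o(1)}$, as $n\to\infty$ and then $\delta\to0$. The original algorithm attains this exponent, if its threshold lets one labeled example activate a rule and it runs for at least $\log_b(1/\delta)$ rounds (theorems 2 and 3).
- **A sharp threshold.** In the same class, if $\alpha\to1$ and $\delta\to0$ with $\delta^\gamma\to\rho\in(0,1)$, the best mean advantage tends to $\min\{1,\rho/(1-\rho)\}$. Success for almost all priors is thus possible exactly when $\rho\ge1/2$ (theorem 4).
- **Monotonicity is the obstacle.** For every $\delta>0$, a local rule that is not monotone has advantage $1-O(1-\alpha)$ at every prior (theorem 5).
- **Longer runs do not rescue the original algorithm.** Take equally likely classes, and a number of seeds that tends to infinity but is $o(n)$. Under the same threshold condition, its accuracy after any number of rounds, averaged over the label proportions of the seeds, is at most $1/2+o(1)$. The same holds for alternating minimization of $K$ (theorem 6).

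The main new tool is an inequality for broadcasting on an arbitrary tree (theorem 1). It says that, to a monotone rule, the true label of an example is worth less than a small change in the class prior.

Broadcasting on trees is a classical subject [6, 10]. Jain, Koehler, Liu and Mossel [8] proved limits for a different restricted class of reconstruction rules, those of bounded memory, near the reconstruction threshold. Our limit holds however small the noise. The closest positive result is that of Kanade, Mossel and Schramm [9], who showed that local algorithms can use an arbitrarily small fraction of seeds in block models. Theorem 5 adapts the counting argument behind that result, and is included for contrast.

## 2 Monotone Bootstrapping

### 2.1 The Algorithms

A corpus consists of examples with $m$ *slots* each, together with a partition of the slots into *features*. We write $F_x$ for the features of example $x$, counted with multiplicity. Examples are neighbors if they share a feature, and distance refers to this relation.

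The labels are 0 and 1. Following [2], we record the state of $x$ as $\phi_x\in\{0,\frac12,1\}$, where $\frac12$ means unlabeled. Initially the seeds carry their labels and all other examples are unlabeled.

Each round computes a score $\theta_{fj}$ for every feature $f$ and label $j$, then relabels the examples. Let $c_{fj}$ count the slots of $f$ whose examples are labeled $j$. One choice of score is smoothed precision,

$$\theta_{fj}=\frac{c_{fj}+\epsilon}{c_{f0}+c_{f1}+2\epsilon},\tag{1}$$

with $0/0$ read as $\frac12$. Another is Abney's variably smoothed precision,

$$\theta_{f1}=\text{the average of }\phi\text{ over the slots of }f,\qquad\theta_{f0}=1-\theta_{f1}.\tag{2}$$

Table 1 lists three algorithms.

| Algorithm | Scores | New value of $\phi_x$ |
|---|---|---|
| Y-0/DL-0 (the original) | (1) with $\epsilon>0$ | the $j$ with the larger $\max_{f\in F_x}\theta_{fj}$, if that score exceeds $\zeta$; otherwise $\frac12$ |
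| Y-1/DL-1 | (1) with $\epsilon=0$, or (2) | the $j$ with the larger $\sum_{f\in F_x}\theta_{fj}$ |
| K-descent | (2) | the $j$ with the larger $\prod_{f\in F_x}\theta_{fj}$ |

Table 1: Three bootstrapping algorithms

In the original algorithm $\zeta\ge\frac12$, and ties go to a fixed label. In the other two we require that a tie leave $\phi_x$ unchanged, whereas [2] uses a fixed order on labels. Seeds may be either held fixed or relabeled.

K-descent is exact alternating minimization of Abney's objective

$$K=-\sum_x\sum_{f\in F_x}\big[\phi_x\ln\theta_{f1}+(1-\phi_x)\ln\theta_{f0}\big].$$

Haffari and Sarkar [7] observed that this objective calls for the product rather than the sum.

### 2.2 Monotonicity

A *rule of radius $T$* computes an output $\phi_x\in[0,1]$ from the radius-$T$ neighborhood of $x$, taken up to isomorphism, with its seeds and their labels. It is a *monotone bootstrapper* if, for every placement of the seeds, the output is nondecreasing in the seed labels. There is no restriction on computation or memory.

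**Lemma 1** *One round of any algorithm in table 1 preserves the coordinatewise order on states. Hence $T$ rounds constitute a monotone bootstrapper of radius $T$.*

**Proof.** Raising some $\phi_x$ cannot decrease any $c_{f1}$ or increase any $c_{f0}$. So every $\theta_{f1}$ is nondecreasing in the state, and every $\theta_{f0}$ is nonincreasing. Maxima, sums and products inherit these properties. With the stated treatment of ties, the condition for receiving label 1 is therefore preserved when the state is raised, and the condition for receiving label 0 is preserved when it is lowered. Finally, a round consults only neighbors. □

### 2.3 Locking

By the *locking algorithms* we mean K-descent, and Y-0/DL-0 with

$$\tfrac12\le\zeta<\frac{1+\epsilon}{1+2\epsilon}.\tag{3}$$

Condition (3) says that one labeled example can activate a rule. Suppose that features have at most $d$ slots, and call a feature *full* if it has exactly $d$.

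**Lemma 2** *The locking algorithms have the following properties.*

*(a) Suppose that all seeds within distance $t$ of $x$ have label $j$. At time $t$, $\phi_x=j$ if there is such a seed, and $\phi_x=\frac12$ otherwise.*

*(b) If all examples of a full feature have label $j$ at some time, they keep it forever.*

**Proof.** (a) We use induction on $t$, the case $t=0$ being clear. At time $t-1$, $x$ and its neighbors have states in $\{j,\frac12\}$. One of them has state $j$ exactly when there is a seed within distance $t$ of $x$. If none does, all scores at $x$ equal $\frac12$ and $x$ stays unlabeled. Otherwise all scores for $j$ at $x$ are at least $\frac12$, and one is larger. Under (1) that score is at least $(1+\epsilon)/(1+2\epsilon)>\zeta$. So $x$ receives label $j$.

(b) Let $f$ be the feature and $x$ one of its examples. Every $g\in F_x$ has a slot labeled $j$. Under (1),

$$\theta_{g,1-j}\le\frac{d-1+\epsilon}{d+2\epsilon}<\frac{d+\epsilon}{d+2\epsilon}=\theta_{fj},$$

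and $\theta_{fj}>\zeta$. Under (2), $\theta_{f,1-j}=0$, while $\theta_{gj}>0$ for all $g\in F_x$. In both cases $x$ keeps its label. □

## 3 The Data Model

### 3.1 Random Corpora

Fix integers $m,d\ge2$ with $b=(m-1)(d-1)\ge2$, and fix $\alpha\in(0,1)$. Put $\lambda=\alpha^2=b^{-\gamma}$. Our assumption $\gamma<\frac12$ is the Kesten–Stigum condition $b\lambda^2>1$ [10]. A corpus with prior $p\in(0,1)$ is generated as follows.

1. Each of $n$ examples independently receives a true label $y(x)$, equal to 1 with probability $p$.
2. Each slot of $x$ independently receives a *sense*. With probability $\alpha$ the sense is a copy of $y(x)$. Otherwise it is a fresh Bernoulli($p$) bit.
3. The slots of each sense are put in random order and cut into blocks of $d$, the last block possibly being shorter. The blocks are the features.
4. Each example independently becomes a seed with probability $\delta$. Seeds are labeled correctly.

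The algorithm does not see the senses. Since the senses within an example are conditionally independent given its label, dependence among them plays no part in the failure that we prove.

Define

$$r_j(p)=E[\phi_x\mid y(x)=j],\qquad J_n(p)=r_1(p)-r_0(p).$$

This is the advantage. If an unlabeled example counts as half correct, the accuracy averaged over the two classes is $(1+J_n)/2$. The mean advantage is $\bar J_n=\int_0^1J_n(p)\,dp$. A rule may depend on every parameter except $p$.

### 3.2 The Tree

In the *broadcast process* on a rooted tree, each vertex carries a bit. A child copies its parent's bit with probability $\alpha$, and otherwise draws a fresh Bernoulli($p$) bit.

Consider the tree whose root is an example with $m$ feature children, in which each feature has $d-1$ example children and each non-root example has $m-1$ feature children. Give the root a Bernoulli($p$) bit, broadcast it, and choose seeds among the examples at rate $\delta$. One unit of distance corresponds to two edges. The number $N_R$ of examples at distance $R$ lies between $b^R$ and $2b^R$, and at most $4b^R$ examples lie within distance $R$.

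The following coupling is of a standard kind [13].

**Lemma 3** *Fix $p\in(0,1)$ and let $T\le\frac13\log_bn$. The radius-$T$ neighborhood of a given example, with its labels, senses and seeds, is within total variation distance $o(1)$ of that of the root of the tree, uniformly in $\delta$. For fixed $T$, the empirical distribution of neighborhoods with their labels and senses converges in probability to the tree distribution.*

**Proof.** The *type* of an example is its label together with the senses of its slots. With probability $1-o(1)$, all type frequencies are within $n^{-1/2}\ln n$ of their expectations.

Expose the neighborhood one feature at a time. A feature of sense $j$ is full with probability $1-O(1/n)$, and its other slots are drawn uniformly from the unexposed slots of sense $j$. There are $M=O(n^{1/3})$ draws. Up to an error of $O(M/n+n^{-1/2}\ln n)$, each draw produces a new example, whose type is distributed as a random type conditioned on the drawn slot having sense $j$.

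The joint law of a label and one of its senses is symmetric. So the new label arises from $j$ by one broadcast step, and the other senses arise from that label by independent steps. The errors sum to $o(1)$. Seeds are independent marks and add no error.

Exploring from two examples gives two asymptotically independent trees. The last statement follows by Chebyshev's inequality. □

We write $J$ and $\bar J$ for the advantage and mean advantage on the tree. By lemma 3 and dominated convergence,

$$\bar J_n=\bar J+o(1),\tag{4}$$

uniformly over $\delta$ and over rules of radius at most $\frac13\log_bn$. Sections 4 and 5 therefore work on the tree.

## 4 The Drift Inequality

### 4.1 Arbitrary Seed Sets

In this subsection the tree is any finite rooted tree, and each edge $e$ has its own copying probability $\alpha_e\in(0,1]$. The *span* of a set $A$ of vertices is the smallest subtree containing $A$ and the root. Let $\alpha(A)$ be the product of the $\alpha_e$ over the span.

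**Theorem 1** *Let $S$ be a set of vertices and let $0<\rho\le\frac12$. Suppose that*

$$\alpha(A)\le\rho^{|A|}\quad\text{for all }A\subseteq S.\tag{5}$$

*Put $\Delta=\rho/(1-\rho)$. Let $g$ be a nondecreasing function of the bits on $S$ with values in $[0,1]$, and let $r_j(p)$ be its expectation when the root bit is $j$ and the prior is $p$. Then*

$$r_1(p)\le r_0(p+\Delta)\quad\text{for }0\le p\le1-\Delta,\tag{6}$$

*and consequently $\int_0^1[r_1(p)-r_0(p)]\,dp\le\Delta$.*

The proof needs a lemma. Write $\mu\preceq\nu$ if no nondecreasing function has larger expectation under $\mu$ than under $\nu$. This order is preserved by mixtures and by independent products.

A *family* is a collection of distributions $\mu^q=q\mu^1+(1-q)\mu^0$, for $q\in[0,1]$, with $\mu^0\preceq\mu^1$. A pair of families $(\mu,\nu)$ has *slack* $a\in[0,1]$ if

$$\mu^q\preceq\nu^{q'}\quad\text{whenever }q-q'\le a.$$

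**Lemma 4** *Suppose that $(\mu_i,\nu_i)$ has slack $a_i$, for finitely many $i$. Define families by $\mu^j=\bigotimes_i\mu_i^j$ and $\nu^j=\bigotimes_i\nu_i^j$ for $j=0,1$. Then $(\mu,\nu)$ has slack $a=\prod_ia_i$.*

**Proof.** The set of $(q,q')$ with $\mu^q\preceq\nu^{q'}$ is convex. So it suffices to check the corners $(0,0)$, $(0,1)$, $(1,1)$, $(1,1-a)$ and $(a,0)$. The first three follow by taking products. For the fourth,

$$\mu^1\preceq\bigotimes_i\nu_i^{1-a_i}\preceq\nu^{1-a}.$$

To see the second step, expand the product as a mixture of the distributions $\bigotimes_i\nu_i^{j_i}$ with $j_i\in\{0,1\}$. The term with all $j_i=0$ is $\nu^0$ and has weight $a$. Every other term is $\preceq\nu^1$.

In the same way, the expansion of $\bigotimes_i\mu_i^{a_i}$ gives weight $a$ to $\mu^1$, and every other term is $\succeq\mu^0$. Hence

$$\mu^a\preceq\bigotimes_i\mu_i^{a_i}\preceq\nu^0.\qquad\square$$

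**Proof of theorem 1.** Let $S_v$ be the part of $S$ in the subtree rooted at $v$. Let $\mu_v^q$ be the law of the bits on $S_v$ when the prior is $p$ and the bit at $v$ is Bernoulli($q$). Let $\nu_v^q$ be the same law for prior $p+\Delta$. Using the same copying decisions in both processes shows that these are families, and that the pair has slack 0.

For $A\subseteq S_v$, let $\alpha_v(A)$ be the product of the $\alpha_e$ over the edges joining $A$ to $v$. Define

$$W(v)=\min_{A\subseteq S_v}\frac{\rho^{|A|}}{\alpha_v(A)},\qquad w(a)=\rho+(1-\rho)a.$$

The empty set contributes 1 to the minimum. We show, from the leaves upward, that $(\mu_v,\nu_v)$ has some slack $a$ with $w(a)\ge W(v)$.

If $v\in S$, the choice $A=\{v\}$ gives $W(v)\le\rho$, so $a=0$ will do. If $v\notin S$ is a leaf, $a=1$ will do.

Otherwise $v\notin S$ has children $v_i$, joined to it by edges with copying probabilities $\alpha_i$. Let $a_i'$ be the slack already obtained at $v_i$. Suppose that the bit at $v$ has parameter $q$ under the first prior and $q'$ under the second. The parameters at $v_i$ then differ by

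$$\alpha_i(q-q')-(1-\alpha_i)\Delta.$$

So the laws on $S_{v_i}$, indexed by the parameter at $v$, have slack

$$a_i=\min\Big\{1,\frac{a_i'+(1-\alpha_i)\Delta}{\alpha_i}\Big\}.$$

Since $(1-\rho)\Delta=\rho$, this says

$$w(a_i)=\min\{1,w(a_i')/\alpha_i\}\ge\min\{1,W(v_i)/\alpha_i\}.$$

The branches are independent given the bit at $v$. By lemma 4, the pair at $v$ has slack $a=\prod_ia_i$. For $s,t\in[0,1]$,

$$w(st)-w(s)w(t)=\rho(1-\rho)(1-s)(1-t)\ge0.$$

Therefore

$$w(a)\ge\prod_i\min\{1,W(v_i)/\alpha_i\}\ge W(v).$$

For the last step, take the minimizing set at each $v_i$ with $W(v_i)<\alpha_i$. These sets are nonempty, and their union $A$ has $\rho^{|A|}/\alpha_v(A)$ equal to the displayed product. This completes the induction.

By (5), $W=1$ at the root, so the slack there is 1. Thus $\mu^1\preceq\nu^0$, which is (6). Finally,

$$\int_0^1r_1(p)\,dp\le\int_0^{1-\Delta}r_0(p+\Delta)\,dp+\Delta\le\int_0^1r_0(p)\,dp+\Delta.\qquad\square$$

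### 4.2 Random Seed Sets

We return to the tree of section 3.2. Assume $\delta\le e^{-2}$, and put

$$\ell=\ln(1/\delta),\qquad\tilde\rho=\frac{(20\,\delta\ell^2)^\gamma}{\alpha}.$$

**Theorem 2** *On the tree, every monotone bootstrapper, of any radius, satisfies*

$$\bar J\le5\tilde\rho.\tag{7}$$

*If $\tilde\rho<1$, it also satisfies*

$$\bar J\le\frac{\tilde\rho}{1-\tilde\rho}+\frac3\ell.\tag{8}$$

*For radius at most $\frac13\log_bn$, the same bounds hold for $\bar J_n$ up to an additive $o(1)$.*

A large neighborhood contains tight clusters of seeds, and we must check that they do not spoil (5). Let $S$ be the set of seeds within the radius of the rule. Let $e(A)$ count the non-root examples in the span of $A$, and define

$$\kappa=\min_{\emptyset\ne A\subseteq S}\frac{e(A)}{|A|},$$

with $\kappa=\infty$ if $S$ is empty. Define the real number $k_0$ by $b^{-k_0}=20\,\delta\ell^2$.

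**Lemma 5** *For every real $k\le k_0$, we have $P(\kappa\le k)\le(3/\ell)\,b^{k-k_0}$.*

**Proof.** We may assume $k\ge0$. Put $\xi=1/\ell\le\frac12$, $s=e^{-\xi}/b$ and $z=\xi^2/4$. For an example $v$, let

$$G(v)=\sum_Az^{|A|}s^{e_v(A)}.$$

Here $A$ ranges over nonempty sets of examples in the subtree of $v$, truncated at the radius of the rule, and $e_v$ is computed with $v$ as root. Then

$$1+G(v)=(1+z)\prod_{v'}\big(1+sG(v')\big),$$

where $v'$ ranges over the examples one generation below $v$.

Suppose that $v$ is not the root and that every $G(v')\le\xi$. Since $e^{-\xi}\le1-3\xi/4$,

$$1+G(v)\le\exp(z+\xi e^{-\xi})\le\exp(\xi-\xi^2/2)\le1+\xi.$$

By induction, $G(v)\le\xi$ at every non-root example. The root has at most $2b$ examples one generation below it, so $G(\text{root})\le(1+\xi)^2-1\le3\xi$.

Now $k\le k_0\le\ell/\ln2$, so $e^{\xi k}<5$. It follows that $\delta s^{-k}\le5\delta b^k=b^{k-k_0}z$. A union bound over nonempty sets of examples gives

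$$P(\kappa\le k)\le\sum_A\delta^{|A|}s^{e(A)-k|A|}\le b^{k-k_0}G(\text{root}).\qquad\square$$

**Proof of theorem 2.** The seed positions are independent of the bits, and their law does not depend on $p$. So we may condition on them. If there are no seeds, the conditional advantage is zero.

Let $A\subseteq S$ be nonempty, and let its span contain $F$ features. Then $e(A)-F$ is the sum, over those features, of the number of children in the span minus one. This sum is less than the number of leaves of the span, which is at most $|A|$. The span therefore has $e(A)+F\ge2e(A)-|A|$ edges, and (5) holds with $\rho=\lambda^\kappa/\alpha$.

By theorem 1, the conditional mean advantage is at most $\rho/(1-\rho)$ when $\rho\le\frac12$. It is always at most 1. In either case it is at most $2\rho=2\tilde\rho\,\lambda^{\kappa-k_0}$. By lemma 5 and $\gamma<\frac12$,

$$E\lambda^{\kappa-k_0}\le1+\frac3\ell\int_1^\infty t^{-1/\gamma}\,dt\le\frac52.$$

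This proves (7). If $\kappa>k_0$, then (5) holds with $\tilde\rho$. The opposite event has probability at most $3/\ell$, which gives (8). The statement about $\bar J_n$ follows from (4). □

On the tree, $J(p)\ge0$ for a monotone rule. So (7) implies that the priors with $J(p)\ge t$ form a set of measure at most $5\tilde\rho/t$. When seeds are scarce, the output is nearly independent of the true label at most priors.

## 5 Attaining and Escaping the Bound

### 5.1 The Locking Algorithms

**Theorem 3** *Run a locking algorithm on the tree for $T\ge\log_b(1/\delta)$ rounds, where $\delta\le1/(8b^2)$. Then, for every $p$,*

$$J(p)\ge\frac{\delta^\gamma}{16b^2}.$$

*Hence, for fixed $m$, $d$ and $\alpha$, its mean advantage is $\delta^{\gamma+o(1)}$ as $\delta\to0$.*

**Proof.** Generate the processes with root bits 0 and 1 from the same seed positions, copying decisions and fresh bits. By lemma 1, the output for root bit 1 is never smaller than the output for root bit 0.

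Let $k\ge1$ be the largest integer with $\delta b^{k+1}\le\frac18$. Consider the event that there is exactly one seed within distance $k+1$, that it lies at distance $k$, and that all $2k$ edges leading to it copy.

On this event, one feature of the root has all its examples within distance $k$ of that seed and of no other. By lemma 2, the root has its true label from time $k$ on, in both processes. So $J(p)$ is at least the probability of the event, which is at least

$$b^k\delta\,(1-4b^{k+1}\delta)\,\lambda^k\ge\frac1{8b^2}\cdot\frac12\cdot\delta^\gamma.$$

The last statement follows from this and (7). □

Thus no monotone local revision of the original algorithm improves its exponent.

### 5.2 The Majority Vote

For reliable features, the bound (8) is exact, constant included.

**Theorem 4** *Fix $m$ and $d$. Let $\delta\to0$ and $\alpha\to1$ with $\delta^\gamma\to\rho\in(0,1)$. Then the supremum of $\bar J$ over monotone bootstrappers tends to*

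$$\min\Big\{1,\frac\rho{1-\rho}\Big\}.$$

The expression $\rho/(1-\rho)$ is also the power of one large voter among many small ones in the oceanic games of Milnor and Shapley [12]. Here the large voter is the bloc of seeds that have copied the root.

We use the usual second moment estimate for counts on a tree [6, 10]. For $\tau\in[0,1]$, let

$$U_{R,\tau}=\frac1{\delta N_R}\sum_{\text{seeds }x\text{ at distance }R}\big(y(x)-\tau\big).$$

The *vote with threshold $\tau$* outputs 1 if $U_{R,\tau}>0$, and 0 otherwise. Define

$$V=(1-\alpha)\sum_{i\ge1}i\,\alpha^{-2i}\,b^{-\lfloor i/2\rfloor}.$$

The series converges because $\gamma<\frac12$, and $V=O(1-\alpha)$ as $\alpha\to1$.

**Lemma 6** *Given root bit $j$, the variable $U_{R,\tau}$ has mean $\lambda^Rj+(1-\lambda^R)p-\tau$ and variance at most $1/(\delta b^R)+\lambda^{2R}V$.*

**Proof.** A path of $2R$ edges copies throughout with probability $\lambda^R$, which gives the mean. Given all the bits, the choice of seeds contributes variance at most $1/(\delta N_R)$. It remains to bound the variance of the average label at distance $R$.

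Two independent uniform examples at that distance have their last common ancestor $i$ edges below the root with probability at most $b^{-\lfloor i/2\rfloor}$. The ancestor's bit differs from $j$ with probability at most $i(1-\alpha)$, so its variance is at most that. The two labels then have covariance at most $\alpha^{2(2R-i)}\,i(1-\alpha)$. Summing over $i$ gives at most $\lambda^{2R}V$. □

**Proof of theorem 4.** We have $\gamma\ell\to\ln(1/\rho)$, so $\gamma\ln(20\ell^2)\to0$ and $\tilde\rho\to\rho$. The upper bound follows from (8) and $\bar J\le1$.

For the lower bound, use the vote with $\tau=\frac12$ and $R=\lceil\log_b(\ell/\delta)\rceil$. This rule is monotone. Moreover $\lambda^R\to\rho$, and the variance in lemma 6 tends to zero. Hence $J(p)\to1$ whenever

$$(1-\rho)p<\tfrac12<\rho+(1-\rho)p.$$

These inequalities define an interval of length $\rho/(1-\rho)$ centered at $\frac12$. At all other priors $J(p)\ge0$. □

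### 5.3 The Centered Vote

The majority vote fails when the fresh bits outweigh the copied ones. We can compensate by estimating their contribution, as in table 2.

| Step | Action |
|---|---|
| (0) | Given: radii $R<R'$ |
| (1) | Let $\hat p$ be the fraction of 1s among the seeds at distance $R'$, or $\frac12$ if there are none |
| (2) | Output the vote at distance $R$ with threshold $(1-\lambda^R)\hat p+\lambda^R/2$ |

Table 2: The centered vote

This rule is local and does not use $p$. It is not monotone, because a distant seed labeled 1 raises the threshold.

**Theorem 5** *For every $\delta>0$ there are radii for which the centered vote satisfies $J(p)\ge1-66V$ for all $p$.*

**Proof.** Choose $R$ with $\delta(b\lambda^2)^R\ge1/V$. The variance in lemma 6 is then at most $2\lambda^{2R}V$.

Apply lemma 6 at distance $R'$, with those of the thresholds $p\pm\lambda^R/4$ that lie in $[0,1]$. By Chebyshev's inequality, we can choose $R'$ so that $|\hat p-p|\le\lambda^R/4$ except with probability $V$, for every $p$ and either root bit.

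Outside that exceptional event, the threshold used lies between $(1-\lambda^R)p+\lambda^R/4$ and $(1-\lambda^R)p+3\lambda^R/4$. At either endpoint, the mean of $U_{R,\tau}$ has the correct sign and absolute value at least $\lambda^R/4$. So the vote at that endpoint errs with probability at most $32V$. The vote is nonincreasing in its threshold, so for each root bit only one endpoint matters. The error in each class is therefore at most $33V$. □

Fix $\alpha$ so close to 1 that $66V<0.01$. The centered vote then has advantage at least $0.99$ at every prior, however small $\delta$ is. On the same data, the best mean advantage of a monotone bootstrapper tends to zero with $\delta$.

If $p$ is known, we may substitute it for $\hat p$ and obtain a monotone rule. So theorem 2 cannot be strengthened to a bound at every individual prior.

## 6 Unlimited Rounds

The tree does not describe a run long enough for labels to go around the cycles of the corpus. For the locking algorithms, we now remove the limit on the number of rounds.

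In this section $p=\frac12$, and the parameter that varies is the composition of the seed set. For $u\in[0,1]$, an example with true label 1 becomes a seed with probability $2\delta u$, and one with true label 0 with probability $2\delta(1-u)$. Seeds are still labeled correctly. We write $r_j(u)$ and $J_n(u)$ accordingly. The expected accuracy is $(1+J_n(u))/2$.

**Theorem 6** *Let $\delta=\delta(n)\le\frac12$ satisfy $n\delta\to\infty$ and $\delta\to\delta_0\ge0$. Run a locking algorithm for any number $T(n)$ of rounds. For every interval $I\subseteq[0,1]$,*

$$\limsup_{n\to\infty}\int_IJ_n(u)\,du\le C\,\delta_0^{\gamma/(1+\gamma)},$$

*where $C$ depends only on $m$ and $d$.*

A run that reaches a fixed point does so within $3^n$ rounds, so the theorem includes running to convergence.

**Proof.** Fix an integer $k\ge1$, and put

$$\eta=\delta b^k,\qquad\chi=\eta(\eta+\lambda^k).$$

Constants implied by $O(\cdot)$ depend only on $m$ and $d$. We will show that, for some $\Delta=O(\eta+\lambda^k)$,

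$$r_1(u)\le r_0(u+\Delta)+O(\eta)+o(1),\tag{9}$$

uniformly for $0\le u\le1-\Delta$. We may assume $\eta\le1$.

*Two runs.* Generate the types of the $n$ examples once. Run I is the experiment with parameter $u$. Run II uses the same types, an independent partition into features, and seeds that are all labeled wrongly. Specifically, let $u'=u+\Delta$. An example with $y(x)=0$ becomes a seed labeled 1 with probability $2\delta u'$, and an example with $y(x)=1$ becomes a seed labeled 0 with probability $2\delta(1-u')$.

Complementing all true labels and senses preserves their law, since $p=\frac12$. So run II is the experiment with parameter $u'$, with the names of the hidden classes exchanged. Let $\Phi$ be the sum of the final $\phi_x$ over examples with $y(x)=1$. Then

$$E\Phi_{\rm I}=\tfrac n2\,r_1(u),\qquad E\Phi_{\rm II}=\tfrac n2\,r_0(u').\tag{10}$$

*Exposing the first rounds.* In each run, expose the types, the seeds, and every feature that has an example at distance less than $k$ from the seeds. Call an example *inner* if it is within distance $k$ of a seed, and *outer* otherwise. Call an unexposed slot of an inner example a *port*. Given what is exposed, the ports and the slots of outer examples are partitioned uniformly, within each sense, into the remaining blocks.

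By lemma 2(a), unexposed features have no labeled examples before time $k$. So the state at time $k$ is determined by what is exposed, and all outer examples are still unlabeled. Call a port *sure of $j$* if its example has an exposed full feature whose examples all have label $j$ at time $k$. By lemma 2(b), that example keeps label $j$ however the corpus is completed.

*Counting.* Let $h$ stand for $u$ in run I and for $u'$ in run II. We first compute on the tree, conditioning on the type of the root.

An example at distance $i$ has either true label with probability $\frac12+O(\lambda^i)$; here we use $1/\alpha\le b^{1/4}$. So it is a seed labeled 1 with probability $\delta h+O(\delta\lambda^i)$, and a seed labeled 0 with probability $\delta(1-h)+O(\delta\lambda^i)$. Two given examples are both seeds with probability at most $4\delta^2$. Hence there are two seeds within distance $k+1$ with probability $O(\eta^2)$.

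Since $b\lambda\ge\sqrt2$, we have $\sum_{i\le k}\delta(b\lambda)^i=O(\eta\lambda^k)$. In either run, therefore, the root is inner with probability $\delta\sum_{i\le k}N_i+O(\chi)$.

Next fix a slot of the root, and suppose that there is at most one seed within distance $k+1$. The slot is a port exactly when there is such a seed and it is one of the $b^k$ examples at distance $k$ reached through the other slots. By lemma 2(a), the port is then sure of the seed's label. So the slot is:

- a port sure of 1 with probability $h\eta+O(\chi)$;
- a port sure of 0 with probability $(1-h)\eta+O(\chi)$;
- any other kind of port with probability $O(\chi)$.

These probabilities give the corresponding counts in the corpus. Each count is a sum over $x$ of a bounded function of the radius-$(k+1)$ neighborhood of $x$, and the function vanishes when that neighborhood has no seed. Given the corpus, the seed indicators are independent with means at most $2\delta$, and each changes the count by $O(b^k)$. By the Efron–Stein inequality, the conditional variance is $O(b^{2k}\delta n)=o((\delta n)^2)$.

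Each term of the conditional mean is $O(\delta b^k)$. By the second statement of lemma 3, the conditional mean differs from its tree value by $o(\delta n)$ in probability. Since $\chi\ge\delta$, the following hold with probability $1-o(1)$, uniformly in $u$ and $u'$.

(i) For each type, the numbers of outer examples in the two runs differ by $O(\chi n)$.

(ii) For each run and each sense, there are $\frac{nm}2h\eta+O(\chi n)$ ports sure of 1, $\frac{nm}2(1-h)\eta+O(\chi n)$ ports sure of 0, and $O(\chi n)$ other ports.

We condition on exposures that satisfy (i) and (ii). The remaining cases contribute $o(n)$ to (10).

*Reduced systems.* A *reduced system* consists of free examples with given types, ports with given senses and constant labels, and a list of block sizes for each sense. The slots and ports of each sense are partitioned uniformly into the blocks. The free examples start unlabeled and are updated for $\max\{T-k,0\}$ rounds, with ports counted as labeled slots. The *value* of the system is the expected sum of the final $\phi_x$ over free examples with $y(x)=1$.

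Form a reduced system from each run by taking the outer examples as free and giving sure ports their labels. Give all other ports label 1 in system I, and label 0 in system II. By lemma 1, the conditional expectation of $\Phi_{\rm I}$ is at most the value of system I plus the number of inner examples. That number has expectation $O(\eta n)$. The conditional expectation of $\Phi_{\rm II}$ is at least the value of system II.

*Making the systems match.* We use two operations.

To *fix* a free example is to replace its slots by ports, labeled 1 in system I and 0 in system II. By monotonicity, this lowers the value of system I by at most 1, and does not raise the value of system II.

To *delete* a block is to expose its contents, fix every free example with a slot in it, and discard the block. By then the block contains only ports and affects no free example. Given its contents, what remains is again a reduced system. In expectation, a deletion lowers the value of system I by at most $d$, and does not raise the value of system II.

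By (i) and (ii), the numbers of blocks of each sense in the two systems differ by $O(\chi n)$. Delete any short blocks, and then delete surplus blocks until these numbers agree. Next, fix surplus free examples until the numbers of each type agree. This takes $O(\chi n)$ operations, each changing all counts by $O(1)$.

The two systems now have the same free examples and the same block sizes. They therefore have the same number of ports of each sense. For some constant $C_1$, the number of ports of either sense that are labeled 1 is

$$\text{at most }\tfrac{nm}2(u\eta+C_1\chi)\text{ in system I},\qquad\text{at least }\tfrac{nm}2(u'\eta-C_1\chi)\text{ in system II}.$$

Choose $\Delta=2C_1(\eta+\lambda^k)$. We can then match the ports, sense by sense, so that no port has a larger label in system I than its partner in system II. Use the same partition in both systems. By lemma 1, the value of system I is at most that of system II. Together with (10) and $\chi\le2\eta$, this proves (9).

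*Integration.* Integrating (9) as in theorem 1 gives

$$\limsup_{n\to\infty}\int_IJ_n(u)\,du\le O(\delta_0b^k+\lambda^k).$$

If $\delta_0=0$, let $k\to\infty$. Otherwise take $k=\lceil\log_b(1/\delta_0)/(1+\gamma)\rceil$. □

## 7 Conclusion

On sparse random corpora with two labels, we have determined the exponent at which the Yarowsky algorithm drifts. In the tree limit and under condition (3), its mean advantage is $\delta^{\gamma+o(1)}$. No monotone bootstrapper has a better exponent, and for reliable features the best one changes behavior at $\delta^\gamma=\frac12$. For the original algorithm and for K-descent, a weaker power bound, averaged over seed proportions, holds after any number of rounds.

Descent on an objective function does not by itself prevent drift. K-descent performs exact alternating minimization, yet it fails on data from which a centered vote recovers almost all labels. A local algorithm that is to avoid drift in this model must either use information about the prior or give up monotonicity. This suggests a reason for the per-class quotas of [3, 5], the class mass normalization of [17] and the centering of [4], though we have not analyzed those methods.

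Our results do not cover more than two labels, or Abney's DL-EM and sequential algorithms. They do not settle the behavior of the original algorithm at a single prescribed prior. We also do not know whether the exponent $\gamma/(1+\gamma)$ of theorem 6 can be raised to $\gamma$.
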